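# From Samples to Shifts: When Wasserstein Audits Certify Fairness After Deployment

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein audit reports the worst disparity of a classifier over a ball around the empirical distribution. Its purpose is to bound the disparity after the population has shifted. Known guarantees of this kind need regular losses or a complexity measure tied to the transport cost. We show that ordinary, in-distribution complexity is enough once the relative entropy of the shift is taken into account. With high probability, every distribution in the population ball has a twin in the empirical ball of the same radius. The two agree on every function in the class up to its Rademacher complexity times the square root of the relative entropy, apart from logarithms of the sample size $N$. No assumption is made on smoothness, dimension or the data distribution. For classifiers of VC dimension $V$, we determine the worst-case error of the audit up to universal constants, for every tail profile of the likelihood ratio. When the relative entropy is at most $K$, this error is of order $\sqrt{(VK/N)\log(eN/VK)}$. The lower bounds hold for networks with two ReLU units on categorical features.

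## 1 Introduction

Group-fairness metrics are measured on one sample and relied upon in another environment. To protect against this change, Ehyaei, Farnadi and Samadi (2025) propose to audit a classifier $h$ through the certificate

$$\widehat C(h)=\sup_{\widehat Q\in\mathcal B_\delta(P^N)}\|\mathcal F(\widehat Q,h)\|_\infty .$$

Here $\mathcal F$ is the vector of group disparities and $\mathcal B_\delta(P^N)$ is a Wasserstein ball around the empirical law. They call $h$ *$\varepsilon$-Wasserstein distributionally fair* ($\varepsilon$-WDF) if $\widehat C(h)\le\varepsilon$.

The auditor wants to conclude that

$$\|\mathcal F(Q,h)\|_\infty\le\widehat C(h)+\text{error}\qquad\text{for all }h\in\mathcal H\text{ and all }Q\in\mathcal B_\delta(P),\tag{1}$$

where $P$ is the population law. Theorem 4 of Ehyaei et al. treats the unshifted law $Q=P$, for smooth parametric classifiers with nondegenerate boundaries. Their Proposition 5 bounds the certificate from above. Neither gives (1).

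For a single $Q$ fixed in advance, (1) is easy: transporting the sample along a coupling of $P$ and $Q$ produces a sample from $Q$. The difficulty is uniformity. The worst shift depends on the classifier, and the classifier depends on the sample.

The usual remedy is uniform convergence of the worst-case losses $z\mapsto\sup_w\{f(w)-\lambda c(z,w)\}$. These can be far more complex than the losses $f$ themselves, even at VC dimension one (Montasser et al., 2019). We therefore ask which shifts an audit covers when the model class is only known to generalize in distribution. Our main contributions are:

- **Coverage of shifted distributions.** For any bounded class and any transport cost, the empirical ball contains a twin of every shift of moderate relative entropy (Thm. 1). This also certifies nonlinear fairness metrics (Cor. 1).
- **Exact finite-sample rates.** For VC classes, the error in (1) is at most an explicit functional of the likelihood-ratio tail (Thm. 2, Cor. 2). Likelihood ratios as large as $\Lambda$ cost only a factor $\log\Lambda$ in sample size.
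- **Matching lower bounds.** This functional is optimal for every tail profile (Thm. 3, Cor. 3). Model complexity and shift entropy multiply. When their product is much larger than $N$, an almost maximally unfair classifier can pass the audit (Prop. 1).

Proofs appear in the appendix.

### 1.1 Related Work

A Wasserstein ball that contains $P$ needs a radius of order $N^{-1/d}$ in dimension $d$ (Mohajerin Esfahani and Kuhn, 2018). Smaller radii suffice to bound the unshifted risk (Gao, 2023) or to test a fixed classifier for fairness (Si et al., 2021). Lee and Raginsky (2018), Azizian et al. (2023) and Le and Malick (2025) compare empirical and population worst cases; see also Birrell and Shen (2026). Such comparisons cover all shifts, but rely on covering the loss class in the supremum norm. An infinite class of indicators has no such finite cover.

In adversarial learning, uniform convergence is known under a finite adversarial VC dimension (Cullina et al., 2018) and for relaxed losses (Raman et al., 2023). Improper learners avoid uniform convergence by constructing a different predictor (Montasser et al., 2019; Ashtiani et al., 2023; Hanneke and Shaeiri, 2026), which an auditor cannot do.

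The closest result is that of Attias et al. (2022). With $k$ possible perturbations of each input, their sample complexity scales as $V\log k$. Such an adversary produces laws with density at most $k$ relative to a fixed measure. We assume only a condition of this last kind on the shifted law, and leave both the perturbation sets and the coupling unrestricted.

Several ideas in the proofs come from earlier work. Very fine nets under a reference measure are used in smoothed online learning (Haghtalab et al., 2020). The passage from Rademacher complexity to supremum-norm covers follows Srebro et al. (2010). Our chains resemble bracketing arguments (Ossiander, 1987). The lower bound combines the hidden witnesses of Montasser et al. (2019) with the storage of bits in real weights (Bartlett et al., 1998).

## 2 Background and Foundations

**Data Model.** The sample $z_1,\dots,z_N$, with $N\ge3$, is drawn independently from a law $P$ on a standard Borel space $\mathcal Z$. In fairness applications, $z=(x,a,y)$ consists of features $x\in\mathcal X\subset\mathbb R^d$, a sensitive attribute and a label. We write $Qf=\int f\,dQ$. Functions are Borel, and classes are countable to avoid measurability questions. The letter $C$ denotes a universal constant that may change between occurrences.

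**Ambiguity Sets.** Let $c:\mathcal Z^2\to[0,\infty]$ be any Borel cost with $c(z,z)=0$. Define

$$\mathcal B(P)=\{\text{law of }W:\ Z\sim P,\ \mathbb E\,c(Z,W)\le1\}.$$

The ball $\mathcal B_\delta$ of order $q$ with trusted attributes and labels corresponds to $c=(\|x-x'\|/\delta)^q$ when $(a,y)=(a',y')$, and $c=\infty$ otherwise. For $q=\infty$, the power is read as $0$ if $\|x-x'\|\le\delta$ and as $\infty$ otherwise.

**Fairness Notions.** Given $m$ pairs of disjoint sets $S_0^i,S_1^i$ of attribute–label values, let

$$\mathcal F_i(Q,h)=Q(h=1\mid S_0^i)-Q(h=1\mid S_1^i),\qquad p=\min_{i,j}P(S_j^i)>0 .$$

This includes demographic parity and equalized odds. If one of the sets contains no sample point, we put $\widehat C(h)=1$.

**Complexity.** For a class $\mathcal G$ of $[0,1]$-valued functions and independent random signs $\epsilon_i$, let

$$\mathfrak r(\mathcal G)=\frac1{\sqrt N}+\sup_{w_1,\dots,w_N}\mathbb E\sup_{f\in\mathcal G}\Big|\frac1N\sum_i\epsilon_if(w_i)\Big| .$$

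Apart from the first term, this is the usual worst-case Rademacher complexity. It does not involve the cost.

**Size of a Shift.** Fix any reference law $\nu$ that does not depend on the sample. It appears only in the analysis, so the auditor need not know it. Let $\ell_Q=\log(dQ/d\nu)$, with $\ell_Q=+\infty$ on a $\nu$-null set carrying the singular part of $Q$. The relative entropy and the *tail profile* of $Q$ are

$$\mathrm{KL}(Q\|\nu)=Q\ell_Q,\qquad T_j(Q)=Q(\ell_Q>2^j),\quad j\ge0 .$$

We will use the inequality $Q(\ell_Q)_+\le\mathrm{KL}(Q\|\nu)+1$.

**Example 1 (Shifts of Small Entropy).**

1. If $Q$ is a subpopulation of $P$ of mass $\alpha$, then $\mathrm{KL}(Q\|P)=\log(1/\alpha)$.
2. Suppose that features are observed with $\mathcal N(0,s^2I)$ noise and that the noiseless law moves by $\delta$ in $W_2$. Then $\mathrm{KL}(Q\|P)\le\delta^2/(2s^2)$ in every dimension.
3. If $dQ/d\nu\le\Lambda$, then $\mathrm{KL}(Q\|\nu)\le\log\Lambda$. The supports of $P$ and $Q$ may be disjoint.
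4. Suppose that $Q$ depends on the sample, for instance because people react to the released classifier. With $\nu=\mathbb EQ$, the mean of $\mathrm{KL}(Q\|\nu)$ is the mutual information between the sample and one deployment point.

## 3 Coverage of Shifted Distributions

In high dimension, the balls $\mathcal B(P)$ and $\mathcal B(P^N)$ are often disjoint. Our first result shows that the empirical ball nevertheless represents every shift of moderate entropy, as far as the class can tell.

**Theorem 1 (Twins in the Empirical Ball).** *Fix $P$, $\nu$, $c$ and a class $\mathcal G$ of $[0,1]$-valued functions. With probability at least $1-\sigma$, for every $Q\in\mathcal B(P)$ there is a finitely supported $\widehat Q\in\mathcal B(P^N)$ such that*

$$\sup_{f\in\mathcal G}|Qf-\widehat Qf|\le C\,\mathfrak r(\mathcal G)\sqrt{\mathrm{KL}(Q\|\nu)+\log N}\;\log^3N+C\sqrt{\frac{\log(2/\sigma)}N}.\tag{2}$$

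The radius is not inflated, and one twin serves the whole class. Since only $\mathfrak r(\mathcal G)$ enters, any worst-case Rademacher bound for kernel machines, ensembles or norm-bounded networks yields a guarantee under shift.

Evaluating a functional at the twin gives the following consequence.

**Corollary 1 (Nonlinear Metrics).** *Let $e(Q)$ be the right side of (2). On the event of Theorem 1, every functional with $|\Gamma(Q)-\Gamma(Q')|\le L\sup_{f\in\mathcal G}|Qf-Q'f|$ satisfies*

$$\Gamma(Q)\le\sup_{\widehat Q\in\mathcal B(P^N)}\Gamma(\widehat Q)+L\,e(Q)\qquad\text{for all }Q\in\mathcal B(P).$$

With denominators clipped away from zero, this covers predictive parity and the disparate-impact ratio. It also covers audits in which attributes and labels may change at finite cost, where the disparity is no longer linear in $Q$.

The proof replaces each worst-case loss by a simpler *envelope*. An envelope nearly dominates the gain of every transport plan with bounded destination density, and its own values are attained by such a plan. Functions that differ only on a set of tiny $\nu$-measure can share an envelope. Envelopes therefore inherit the ordinary complexity of the class.

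## 4 Exact Finite-Sample Rates

For VC classes, the extra logarithms can be removed from the certificate. Let $1\le V\le N$ and $\kappa=V/N$. For a nonincreasing sequence $T=(T_j)_{j\ge0}$ in $[0,1]$, define

$$\mathcal E(T)=\inf_{J\ge0}\Big\{T_J+\sqrt\kappa\,\Big(1+\sum_{0\le j<J}\sqrt{2^jT_j}\Big)\Big\}.\tag{3}$$

Mass whose log-likelihood ratio is about $2^j$ behaves as if the class had dimension $2^jV$. Mass beyond the cutoff $2^J$ is given up.

**Theorem 2 (Certificate Under Shift).** *Fix $P$, $\nu$, $c$ and a class $\mathcal G$ of $[0,1]$-valued functions with pseudo-dimension at most $V$. With probability at least $1-\sigma$, for all $f\in\mathcal G$ and $Q\in\mathcal B(P)$,*

$$Qf\le\sup_{\widehat Q\in\mathcal B(P^N)}\widehat Qf+C\,\mathcal E(T(Q))+C\sqrt{\frac{\log(2/\sigma)}N}.$$

Applied to the fairness score, the theorem gives (1).

**Corollary 2 ($\varepsilon$-WDF Under Shift).** *Let $\mathcal H$ have VC dimension at most $V$, and fix $q\in[1,\infty]$ and $\delta>0$. With probability at least $1-\sigma$, for all $h\in\mathcal H$ and $Q\in\mathcal B_\delta(P)$,*

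$$\|\mathcal F(Q,h)\|_\infty\le\widehat C(h)+\frac Cp\Big(\mathcal E(T(Q))+\sqrt{\frac{\log(2m/\sigma)}N}\Big).$$

No gradient, margin, density or compactness assumption is needed.

## 5 Lower Bounds

We now consider demographic parity for two equally likely groups, with the Euclidean norm and $\nu=P$. Expectations are conditional on both groups appearing in the sample.

**Theorem 3 (Optimality for Every Tail Profile).** *Fix $V\le N$, $q\in[1,\infty]$, $\delta>0$ and a nonincreasing sequence $T$ in $[0,1]$. There are a finite feature space, a law $P$ and a class $\mathcal H$ of networks with two ReLU units and VC dimension at most $V$, such that*

$$\mathbb E\sup\big\{|\mathcal F(Q,h)|-\widehat C(h):\ h\in\mathcal H,\ Q\in\mathcal B_\delta(P),\ T_j(Q)\le T_j\ \ \forall j\big\}\ge\frac{\mathcal E(T)}C .$$

Define the *worst-case audit error* over a family of shifts as this expected supremum, with $Q$ restricted to the family, maximized over all populations and all classes of VC dimension at most $V$. Corollary 2 and Theorem 3 determine it for the standard divergences.

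**Corollary 3 (Sharp Rates).** *Let $1\le K\le N/V$. Up to universal constants, the worst-case audit error is as follows.*

| Shifts $Q\in\mathcal B_\delta(P)$ with | Worst-case audit error |
|---|---|
| $dQ/dP\le e^K$ | $\sqrt{VK/N}$ |
| $1+\chi^2(Q\Vert P)\le e^K$ | $\sqrt{VK/N}$ |
| $\mathrm{KL}(Q\Vert P)\le K$ | $\sqrt{(VK/N)\log(eN/VK)}$ |

The logarithm in the last row arises because a shift can spread its entropy over many scales of the likelihood ratio, and one classifier can exploit all of them.

Some dependence on the shift is unavoidable.

**Proposition 1 (Failure for Unrestricted Shifts).** *For all positive integers $V,B,N$ and every $\varepsilon>0$, there is an instance of the same kind in dimension $V+2B$ with the following property. Whenever both groups appear, some $h\in\mathcal H$ has $\widehat C(h)\le\varepsilon$, while $\mathcal F(Q,h)\ge1-N/(VB)$ for some $Q\in\mathcal B_\delta(P)$ with $dQ/dP\le2^B$.*

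Taking $V=B$, two-unit networks on $d$ categorical features can need order $d^2$ samples before their certificates cover all shifts. Order $d$ samples suffice in distribution.

## 6 Discussion

For a class of VC dimension $V$, a Wasserstein certificate computed from $N$ points covers all shifts in the ball whose relative entropy is small compared with $N/V$. In general it covers no more. The audit itself requires no modification.

The logarithms in Theorem 1 and the factor $1/p$ in Corollary 2 have not been optimized. In particular, we do not know whether the rate (3) can be achieved by one twin for the whole class. The results are statistical: they assume that the certificate is computed exactly or bounded from above.

## Appendix A. Theoretical Supplement

### A.1 Standard Tools

Unless another source is given, the following facts can be found in Boucheron et al. (2013).

**(F1) Bounded differences.** Suppose that $U$ changes by at most $1/N$ when one of its $N$ independent inputs changes, and that $\Pr(U\le0)\ge1/2$. Then $U\le C\sqrt{\log(2/\sigma)/N}$ with probability at least $1-\sigma$.

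**(F2) One nonnegative function.** Let $0\le v\le b$. Each of the following statements holds with probability at least $1-e^{-s}$:

$$P^Nv\ge\alpha-\sqrt{2b\alpha s/N}\quad\text{for all }0\le\alpha\le Pv;$$

$$P^Nv\le Pv+\sqrt{2bs\,Pv/N}+bs/N .$$

The second is Bernstein's inequality. The first, at $\alpha=Pv$, follows from Maurer (2003). It extends to smaller $\alpha$ because its right side is increasing wherever it is positive.

**(F3) Nonnegative processes.** Let $(z_i,w_i,\phi_i)$ be i.i.d., where $\phi_i:[0,1]\to[0,b]$ is a random 1-Lipschitz map. For a subclass $\mathcal G'\subset\mathcal G$, with probability at least $1-e^{-s}$,

$$\sup_{f\in\mathcal G'}\frac1N\sum_i\phi_i(f(w_i))\le2\sup_{f\in\mathcal G'}\mathbb E\phi_1(f(w_1))+4\mathfrak r(\mathcal G)+\frac{bs}N .$$

The same holds if each summand is replaced by its conditional expectation given $z_i$.

Indeed, symmetrization and contraction bound the mean of the left side by $\sup_f\mathbb E\phi_1(f(w_1))+2\mathfrak r(\mathcal G)$. Conditioning can only lower this mean. A supremum $S$ of sums of independent $[0,1]$-valued variables is self-bounding, so $\mathbb Ee^S\le e^{(e-1)\mathbb ES}$. Markov's inequality finishes the argument.

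**(F4) Pseudo-dimension** (Haussler, 1995). A $[0,1]$-valued class of pseudo-dimension at most $V$ has an $L^1(\nu)$-net of radius $\beta\le1$ with at most $(C/\beta)^{CV}$ members. By Dudley's inequality, its complexity satisfies $\mathfrak r\le C\sqrt{V/N}$.

**(F5) Supremum-norm packing** (Rudelson and Vershynin, 2006, Theorem 4.4, in a weakened form). Let $0<\eta<1$ and $0<\gamma\le1/2$. Suppose that a $[0,1]$-valued class on $n$ points has fat-shattering dimension at most $v$ at scale $\eta\gamma/C$, where $v\ge1$. If $M$ of its members are pairwise more than $\gamma$ apart in the supremum norm, then $\log M\le Cv\log^{1+\eta}(2n/\gamma)$.

### A.2 Three Lemmas

Let $\mathbb L=\{1/N,2/N,\dots,1\}$. Given destination sets $\mathcal W_i\subset\mathcal Z$ with $z_i\in\mathcal W_i$, put

$$f_\lambda(i)=\sup_{w\in\mathcal W_i}\{f(w)-\lambda c(z_i,w)\}\in[0,1],\qquad\bar f_\lambda=\frac1N\sum_if_\lambda(i).$$

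Let $\mathcal D\subset\mathcal B(P^N)$ consist of the laws obtained by spreading each $z_i$ over finitely many points of $\mathcal W_i$, at average cost at most $1$. The first lemma is a form of the usual strong duality.

**Lemma 1 (Duality).** *Let $(Z,W)$ be a coupling that places $Q$ in $\mathcal B(P)$. Suppose that*

$$\mathbb E\big(f(W)-\lambda c(Z,W)\big)_+\le\bar f_\lambda+e\qquad\text{for all }\lambda\in\mathbb L .$$

*Then $Qf\le\sup_{\widehat Q\in\mathcal D}\widehat Qf+e+1/N$.*

*Proof.* Let $\varphi(b)$ be the supremum of $\widehat Qf$ when the cost budget in the definition of $\mathcal D$ is $b$. The function $\varphi:[0,\infty)\to[0,1]$ is concave and nondecreasing. It therefore has a supergradient $\lambda^*\in[0,1]$ at $b=1$.

Choose $\lambda\in\mathbb L\cap[\lambda^*,\lambda^*+1/N]$. Then

$$\bar f_\lambda=\sup_b\{\varphi(b)-\lambda b\}\le\varphi(1)-\lambda^*.$$

The hypothesis gives $Qf\le\lambda+\bar f_\lambda+e$, and the claim follows. ∎

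A sub-Markov kernel $k$ is *$\Lambda$-capped* if $\int k(z,\cdot)\,dP(z)\le\Lambda\nu$. If $Z\sim P$ and $W\sim Q$, the coupling restricted to $\{\ell_Q(W)\le t\}$ is given by an $e^t$-capped kernel.

**Lemma 2 (Envelopes).** *For every Borel $G:\mathcal Z^2\to[0,1]$ and every $\Lambda>0$, there are a function $\psi:\mathcal Z\to[0,1]$ and an $N^2\Lambda$-capped kernel $k^*$ with the following properties.*

1. *If $\psi(z)>0$, then $k^*(z,\cdot)$ is a probability measure on $\{w:G(z,w)\ge\psi(z)\}$.*
2. *Every $\Lambda$-capped kernel $k$ satisfies $\iint(G(z,w)-\psi(z))_+\,k(z,dw)\,dP(z)\le2/N$.*

*Proof.* For a $\Lambda$-capped kernel $k$, define

$$\psi_k(z)=\sup\{s\in(0,1]:k(z,\{G(z,\cdot)\ge s\})\ge1/N\},\qquad\sup\emptyset=0 .$$

A positive supremum is attained, and $k(z,\{G(z,\cdot)>\psi_k(z)\})\le1/N$ for every $z$. Where $\psi_k(z)>0$, condition $k(z,\cdot)$ on $\{G(z,\cdot)\ge\psi_k(z)\}$. Elsewhere replace it by zero. The resulting kernel is $N\Lambda$-capped.

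Start with $\psi=0$. While some $k$ has $P(\psi_k-\psi)_+>1/N$, replace $\psi$ by $\max(\psi,\psi_k)$. This stops within $N$ steps. At each $z$, let $k^*$ be the conditioned kernel of the first selected $k$ that attains $\psi(z)$, or zero if $\psi(z)=0$. This gives the cap and property 1. Property 2 follows from $(G-\psi)_+\le(G-\psi_k)_++(\psi_k-\psi)_+$. ∎

**Lemma 3 (Nets in Measure).** *Let $\mathcal K$ be a $[0,1]$-valued class and put $r=C_0\mathfrak r(\mathcal K)\log N$, where $C_0$ is a large universal constant. Suppose that $r\le\gamma\le1/2$ and $\log N\le t\le N$. Then there is a subset of $\mathcal K$ of size at most $\exp(CNr^2t/\gamma^2)$ that contains, for each $f\in\mathcal K$, a function $g$ with $\nu(|f-g|>\gamma)\le e^{-4t}$.*

*Proof.* Suppose that $n\le N$ points are shattered at scale $a$. Repeat each of them $\lfloor N/n\rfloor$ times. Khintchine's inequality gives $\mathfrak r(\mathcal K)\ge(a/4)\sqrt{n/N}$. Hence, for $a>4\mathfrak r(\mathcal K)$, the fat-shattering dimension at scale $a$ is at most $16N\mathfrak r(\mathcal K)^2/a^2$. Thus (F5) applies with $\eta=1/\log N$ and $v=Nr^2/\gamma^2\in[1,N]$.

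Take $M\ge3$ functions with $\nu(|f-g|>\gamma)>e^{-4t}$ for each pair. With positive probability, a sample of $\lceil2e^{4t}\log M\rceil$ points from $\nu$ separates all pairs by more than $\gamma$. Since $\log(1/\gamma)\le t$, (F5) gives

$$\log M\le Cv\,(t+\log\log M)^{1+\eta}.$$

As $v,t\le N$, this first implies $\log M\le N^C$, and then $\log M\le Cvt$. A maximal separated family is the required net. ∎

## Appendix B. Proofs

### Proof of Theorem 1

Let $\mathcal K$ consist of the functions $\frac12(1+\sum_fa_ff)$, where $(a_f)_{f\in\mathcal G}$ is rational and finitely supported, with $\sum|a_f|\le1$. Then $\mathfrak r(\mathcal K)\le2\mathfrak r(\mathcal G)$. Take $r$ from Lemma 3. Write $\gamma_j=2^{-j}$, $\mathcal T=\{2^l\log N:l\ge0\}$ and $[x]_b=\min(x_+,b)$.

**Step 1: Envelopes and destinations.** A *level* is a pair $(t,j)$ with $t\in\mathcal T$, $t\le N$, $j\ge1$ and $\gamma_j\ge r$. For each level, fix a net from Lemma 3 with $\gamma=\gamma_j$. For each net member $g$ and each $\lambda\in\mathbb L$, apply Lemma 2 with

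$$G(z,w)=(g(w)-\lambda c(z,w))_+,\qquad\Lambda=e^t .$$

This gives finitely many envelopes, none depending on the sample. Their kernels are $e^{3t}$-capped.

For each $i$ and each envelope $\psi$, draw a destination $w_i$ from its kernel at $z_i$, taking $w_i=z_i$ if $\psi(z_i)=0$. Let $\mathcal W_i$ consist of $z_i$ and all these destinations. The $N$ observations, enlarged by their destinations, are i.i.d.

For $f\in\mathcal K$ and $\lambda\in\mathbb L$, let $g_{t,j}$ be the net member assigned to $f$, and let $\psi_{t,j}$ be its envelope. Define

$$\Phi_{t,0}=0,\qquad\Phi_{t,j}=\Phi_{t,j-1}+[\psi_{t,j}-\gamma_j-\Phi_{t,j-1}]_{2\gamma_j}.\tag{4}$$

These functions take values in $[0,1]$, and $0\le\Phi_{t,j'}-\Phi_{t,j}\le2\gamma_j$ for $j'\ge j$.

Given depths $J_t\ge0$ with $\gamma_{J_t}\ge r$, put

$$\Psi_t=\max_{t'\le t}\Phi_{t',J_{t'}},\qquad\Delta_t=\Psi_t-\Psi_{t/2}\ge0,$$

where $\Psi_{t/2}=0$ for the smallest $t$. Define $\Delta_t^{(j)}$ in the same way, using the depths $\min(j,J_{t'})$. Then $|\Delta_t-\Delta_t^{(j)}|\le2\gamma_j$. Consequently, the functions $D_{t,j}=\max_{l\le j}(\Delta_t^{(l)}-2\gamma_l)_+$ satisfy

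$$D_{t,0}=0,\qquad\Delta_t-4\gamma_j\le D_{t,j}\le\Delta_t,\qquad0\le D_{t,j}-D_{t,j-1}\le8\gamma_j.\tag{5}$$

**Step 2: A good event.** The increment $D_{t,j}-D_{t,j-1}$ is determined by $\lambda$, the truncated depths, and the functions $g_{t',l}$ with $t'\le t$ and $l\le j$. Summing geometric series and using $Nr^2\ge\log^2N$, we see that it has at most $\exp(CNr^2t/\gamma_j^2)$ possible values.

Put $s_{t,j}=C_1Nr^2t/\gamma_j^2$, with $C_1$ large. By a union bound, the following statements hold at all levels with probability at least $1/2$.

- Every possible increment satisfies the lower bound in (F2), with $b=8\gamma_j$ and $s=s_{t,j}$.
- For all $f$ and $\lambda$, with $w_i$ the destination drawn for $\psi_{t,j}$,

$$\frac1N\sum_i\mathbf 1\{\psi_{t,j}(z_i)>0\}\,[g_{t,j}(w_i)-f(w_i)-\gamma_j]_{2\gamma_j}\le C\mathfrak r(\mathcal K)+\frac{Cr^2t}{\gamma_j}.\tag{6}$$

For (6), apply (F3) to the functions assigned to each net member. Each summand has mean at most $e^{3t}e^{-4t}\le1/N$.

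Work on this event. Fix $f$, $\lambda$ and a coupling $(Z,W)$ that places $Q$ in $\mathcal B(P)$. Expectations in Steps 3 and 4 refer to this coupling. Put

$$G=(f(W)-\lambda c(Z,W))_+,\qquad K=\log N+2\,\mathrm{KL}(Q\|\nu)+2 .$$

We claim that

$$\mathbb EG\le\bar f_\lambda+Cr\sqrt K\log^2N.\tag{7}$$

We may assume that $r\sqrt K\le1$, since otherwise (7) is trivial.

**Step 3: The envelopes dominate the shift.** Let $\tau$ be the smallest $t\in\mathcal T$ with $\ell_Q(W)\le t$. Markov's inequality gives

$$\Pr(\tau\ge t)\le\theta_t:=\min(1,K/t).$$

Let $t^*$ be the largest $t\in\mathcal T$ with $t\le\sqrt K/r$. It exists and is at most $N$, because $\log N\le K\le\sqrt K/r\le r^{-2}\le N$. Moreover, $\Pr(\tau>t^*)\le r\sqrt K$.

For $t\le t^*$, let $J_t$ be the largest $j\ge0$ with $\gamma_j\ge r\max(1,t/\sqrt K)$. Then

$$t\theta_t\le K,\qquad\gamma_{J_t}\theta_t\le2r\sqrt K,\qquad r^2t/\gamma_{J_t}\le r\sqrt K.\tag{8}$$

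The depths and the number of layers $t\le t^*$ are at most $C\log N$.

By (4), $\Phi_{t,j}\ge\min(\psi_{t,j}-\gamma_j,\ \Phi_{t,j-1}+2\gamma_j)$. Hence

$$(G-2\gamma_j-\Phi_{t,j}(Z))_+\le(G-\gamma_j-\psi_{t,j}(Z))_++(G-2\gamma_{j-1}-\Phi_{t,j-1}(Z))_+ .$$

The probability that $\tau\le t$ and $|f-g_{t,j}|(W)>\gamma_j$ is at most $e^te^{-4t}\le1/N$. Together with property 2 of Lemma 2, this bounds the integral over $\{\tau\le t\}$ of the first term on the right by $3/N$. Induction on $j$ gives

$$\mathbb E\big[(G-2\gamma_j-\Phi_{t,j}(Z))_+;\ \tau\le t\big]\le3j/N .$$

Apply this on $\{\tau=t\}$ with $j=J_t$. Summing over $t$ and using (8), we obtain

$$\mathbb EG\le\mathbb E[\Psi_\tau(Z);\tau\le t^*]+Cr\sqrt K\log N\le\sum_{t\le t^*}a_t+Cr\sqrt K\log N,\tag{9}$$

where $a_t=\mathbb E[\Delta_t(Z);\tau\ge t]$.

**Step 4: The envelopes generalize.** By (5), $PD_{t,j}\ge a_t-4\gamma_j\theta_t$. Put

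$$\alpha_j=\min(PD_{t,j},a_t)-\min(PD_{t,j-1},a_t).$$

Then $0\le\alpha_j\le P(D_{t,j}-D_{t,j-1})$ and $\alpha_j\le8\gamma_j\theta_t$. On the good event,

$$P^N(D_{t,j}-D_{t,j-1})\ge\alpha_j-C\gamma_j\sqrt{\theta_ts_{t,j}/N}\ge\alpha_j-Cr\sqrt K .$$

Summing over $j\le J_t$ and using (8) gives $P^N\Delta_t\ge a_t-Cr\sqrt K\log N$. With (9), it follows that

$$\mathbb EG\le P^N\Psi_{t^*}+Cr\sqrt K\log^2N.\tag{10}$$

**Step 5: The sample attains the envelopes.** At $z_i$, the recursion (4) gives

$$(\Phi_{t,j}-f_\lambda(i))_+\le(\Phi_{t,j-1}-f_\lambda(i))_++[\psi_{t,j}-\gamma_j-f_\lambda(i)]_{2\gamma_j}.$$

The last term vanishes if $\psi_{t,j}(z_i)=0$. Otherwise, property 1 of Lemma 2 gives

$$\psi_{t,j}(z_i)\le g_{t,j}(w_i)-\lambda c(z_i,w_i)\le f_\lambda(i)+g_{t,j}(w_i)-f(w_i).$$

The last term is therefore at most the $i$th summand in (6). Sum over $j\le J_t$ and $t\le t^*$. By (8),

$$P^N\Psi_{t^*}\le\bar f_\lambda+Cr\sqrt K\log N .$$

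Together with (10), this proves (7).

**Step 6: The twin.** Consider the supremum, over $f$, $\lambda$ and all couplings, of

$$\mathbb EG-\bar f_\lambda-\min(1,Cr\sqrt K\log^2N).$$

Only $\bar f_\lambda$ depends on the enlarged sample. The supremum is thus measurable and has differences bounded by $1/N$. It is nonpositive with probability at least $1/2$.

Apply (F1) and then Lemma 1. With probability at least $1-\sigma$, all $Q\in\mathcal B(P)$ and $f\in\mathcal K$ satisfy

$$Qf\le\max_{\widehat Q\in\mathcal D}\widehat Qf+e(Q)/2,$$

where $e(Q)$ is the right side of (2).

The set $\mathcal D$ is a finite-dimensional polytope. For each finite $\mathcal G'\subset\mathcal G$, the minimax theorem and the definition of $\mathcal K$ give a law $\widehat Q\in\mathcal D$ with $\max_{f\in\mathcal G'}|Qf-\widehat Qf|\le e(Q)$. Compactness of $\mathcal D$ gives one law that works for all of $\mathcal G$. The conclusion involves only the original sample, so the proof is complete. ∎

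### Proof of Theorem 2

Take $\mathcal W_i=\mathcal Z$. Then $f_\lambda(i)$ is a universally measurable function of $z_i$.

**Step 1: A chain of plans.** For $j\ge0$, put $\Lambda_j=\exp(2^j)$, so that $\sum_{l\le j}\Lambda_l\le2\Lambda_j$. By (F4), fix an $L^1(\nu)$-net of $\mathcal G$ of radius $\Lambda_j^{-2}$ and size at most $\exp(CV2^j)$.

Given $f\in\mathcal G$ and $\lambda\in\mathbb L$, let $g_j$ be the net member assigned to $f$, and put $\lambda_j=\lceil\lambda\Lambda_j\rceil/\Lambda_j$. Fix a $\Lambda_j$-capped kernel $k_j$, depending only on $(j,g_j,\lambda_j)$, that maximizes

$$\iint(g_j(w)-\lambda_jc(z,w))_+\,k(z,dw)\,dP(z)$$

to within $1/\Lambda_j$. Define $u_{-1}=0$ and

$$u_j(z)=\max_{l\le j}\int(g_j(w)-\lambda_lc(z,w))_+\,k_l(z,dw).$$

Let $\tilde k_j(z,\cdot)$ be the kernel $k_l(z,\cdot)$ of the first maximizing index. It is $2\Lambda_j$-capped. Since $\lambda_l\ge\lambda$,

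$$u_j(z_i)\le f_\lambda(i)+\int|g_j-f|\,d\tilde k_j(z_i,\cdot).\tag{11}$$

Let $v_j^+$ and $v_j^-$ be the positive and negative parts of $u_j-u_{j-1}$. We have $v_0^-=0$. For $j\ge1$, evaluating $u_j$ at the maximizing index of $u_{j-1}$ gives

$$Pv_j^-\le2\Lambda_{j-1}\|g_j-g_{j-1}\|_{L^1(\nu)}\le4/\Lambda_{j-1}.\tag{12}$$

**Step 2: A good event.** The sequence $(g_l,\lambda_l)_{l\le j}$ determines $v_j^\pm$ and $\tilde k_j$, and it has at most $\exp(CV2^j)$ possible values. Take $s=C_1V2^j$, with $C_1$ large.

With probability at least $1/2$, all $v_j^\pm$ satisfy both bounds in (F2), and for all $f$, $\lambda$ and $j$,

$$P^Nu_j\le\bar f_\lambda+C(\Lambda_j^{-1}+\sqrt\kappa+\kappa2^j).\tag{13}$$

To obtain (13), use (11), (F4) and the conditional form of (F3). Draw $w_i$ from $\tilde k_j(z_i,\cdot)$ and take $\phi_i(x)=|g_j(w_i)-x|$. With the remaining probability $1-\tilde k_j(z_i,\mathcal Z)$, take $\phi_i=0$. Each summand has mean at most $2/\Lambda_j$.

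**Step 3: Comparison with a shift.** Work on this event. Fix $f$, $\lambda$, an integer $J\ge0$, and a coupling that places $Q$ in $\mathcal B(P)$. Write $T_j=T_j(Q)$ and $G=(f(W)-\lambda c(Z,W))_+$. Put

$$a=\mathbb E[G;\ \ell_Q(W)\le2^J],\qquad e_{-1}=1,\qquad e_j=T_j\mathbf 1\{j<J\}+4/\Lambda_j .$$

The coupling restricted to $\{\ell_Q(W)\le2^j\}$ is a competitor for $k_j$. Replacing $f$ by $g_j$, replacing $\lambda$ by $\lambda_j$, and passing to the near-optimal kernel each cost at most $1/\Lambda_j$. Therefore

$$Pu_j\ge a-e_j\qquad\text{for all }j\ge-1.\tag{14}$$

Let $M$ be the first $j\ge0$ with $e_j\le\kappa2^j$. Define

$$n=\sum_{j\le M}Pv_j^-,\qquad b_j=\min\Big(\sum_{l\le j}Pv_l^+,\ a+n\Big),\qquad\alpha_j=b_j-b_{j-1},$$

with $b_{-1}=0$. Then $0\le\alpha_j\le Pv_j^+$. For $0\le j\le M$, (12) and (14) give

$$\alpha_j\le(a-Pu_{j-1})_++\sum_{l=j}^MPv_l^-\le Ce_{j-1}.$$

Also, $\sum_{j\le M}\alpha_j-n=\min(Pu_M,a)\ge a-e_M$. Apply the lower bound in (F2) to $v_j^+$ with $\alpha=\alpha_j$, and the upper bound to $v_j^-$. This yields

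$$P^Nu_M\ge a-e_M-C\sum_{j=0}^M\sqrt{\kappa2^je_{j-1}}-C\kappa2^M .$$

By the choice of $M$, we have $\Lambda_M^{-1}\le e_M\le\kappa2^M\le\sqrt{2\kappa2^Me_{M-1}}$. Combining this with (13) and $\mathbb EG\le a+T_J$ gives

$$\mathbb EG-\bar f_\lambda\le T_J+C\sum_{j\ge0}\sqrt{\kappa2^je_{j-1}}\le T_J+C\sqrt\kappa\,\Big(1+\sum_{j<J}\sqrt{2^jT_j}\Big).$$

Take the infimum over $J$. As in Step 6 of the previous proof, (F1) raises the probability from $1/2$ to $1-\sigma$, and Lemma 1 gives the theorem. ∎

### Proof of Corollary 2

For each constraint $i$ and each sign, consider the class of functions

$$f=\frac12\pm\frac p2\,h(x)\Big(\frac{\mathbf 1_{S_0^i}}{P(S_0^i)}-\frac{\mathbf 1_{S_1^i}}{P(S_1^i)}\Big),\qquad h\in\mathcal H .$$

It takes values in $[0,1]$ and has pseudo-dimension at most $V$. Apply Theorem 2 to these $2m$ classes, each with failure probability $\sigma/(4m)$.

Transport preserves $(a,y)$. Hence $Qf=\frac12\pm\frac p2\mathcal F_i(Q,h)$ for $Q\in\mathcal B_\delta(P)$. If some set contains no sample point, the corollary is trivial. Otherwise, for $\widehat Q\in\mathcal B_\delta(P^N)$ and each of the sets $S$,

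$$\Big|\frac{\widehat Q(h\mathbf 1_S)}{P(S)}-\widehat Q(h=1\mid S)\Big|\le\frac{|P^N(S)-P(S)|}p .$$

By Hoeffding's inequality, all these terms are at most $Cp^{-1}\sqrt{\log(2m/\sigma)/N}$ with probability at least $1-\sigma/2$. Multiplying the conclusion of Theorem 2 by $2/p$ finishes the proof. ∎

### Proof of Theorem 3 and Proposition 1

**The feature space.** Fix an integer $B$ and a large number $R>\delta$. For $i\le V$ and $b\le B$, the *cluster* $(i,b)$ consists of the $2^{b-1}$ points

$$\big(R\,\mathbf e_i,\ R\,\mathbf e_b,\ \delta B^{-1/2}\beta\big)\in\mathbb R^{V+2B},\qquad\beta\in\{0,1\}^{b-1}\times\{1\}\times\{0\}^{B-b},$$

where $\mathbf e_i$ and $\mathbf e_b$ are standard basis vectors. The feature space consists of these clusters and the origin. Each cluster has diameter at most $\delta$ and lies at distance at least $R$ from all other points.

**The classifiers.** For $s\in\{0,1\}^{V\times B}$, put $\vartheta_i=\sum_l2^{-l}s_{i,l}$. Let $h_s$ accept a point of cluster $(i,b)$ exactly when

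$$0\le\vartheta_i-\sum_l2^{-l}\beta_l\le2^{-b}-2^{-B}.$$

The middle and right expressions are affine functions $A_1$ and $A_2$ of the features, with $A_1(0)=0$ and $A_2(0)=-2^{-B}$. Thus

$$h_s=\mathbf 1\{(-A_1)_++(A_1-A_2)_+\le0\}$$

is a network with two ReLU units, and it rejects the origin.

The acceptance condition says that $(\beta_1,\dots,\beta_b)$ is a prefix of row $i$ of $s$. For two points with the same $i$, the sets of rows that accept them are nested or disjoint, so the pair is not shattered. Hence the VC dimension is at most $V$. Cluster $(i,b)$ contains one accepted point if $s_{i,b}=1$, and none otherwise.

**The shift.** Place group 1 at the origin, and let the label be constant. Under group 0, give cluster $(i,b)$ mass $m_{i,b}$, spread uniformly, and put any remaining mass at the origin. Let $\widehat m_{i,b}$ be the empirical mass of the cluster within group 0.

Let $Q_s$ move each cluster with $s_{i,b}=1$ to its accepted point. Then $Q_s\in\mathcal B_\delta(P)$ for every $q$. The likelihood ratio at the accepted point is $2^{b-1}$.

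Within the empirical ball, at most mass $\delta/R$ can travel a distance $R$ or more. Each group has empirical mass at least $1/N$. Therefore

$$\mathcal F(Q_s,h_s)=\sum_{i,b}s_{i,b}m_{i,b},\qquad\widehat C(h_s)\le\sum_{i,b}s_{i,b}\widehat m_{i,b}+\frac{N\delta}R.\tag{15}$$

For Proposition 1, take $m_{i,b}=1/(VB)$ and $R>N\delta/\varepsilon$. Set $s_{i,b}=1$ exactly on the unsampled clusters. At most $N$ clusters are sampled, so (15) proves the proposition.

**The masses for Theorem 3.** Choose $J\ge1$ with $\kappa2^J\ge1$, and let $B=2^{J+1}-1$. For $0\le j\le J$, *layer* $j$ consists of the $V2^j$ clusters with $2^j\le b<2^{j+1}$. Divide mass $\mu_j$ equally among them, where

$$\mu_0=\frac14,\qquad\mu_j=\frac{T_j-T_{j+1}}4\quad(1\le j<J),\qquad\mu_J=\frac{T_J}4 .$$

The log-likelihood ratio of $Q_s$ is zero on layer 0 and less than $2^{j+1}$ on layer $j$. Hence

$$T_j(Q_s)\le T_j\quad\text{for all }j,\qquad\mathrm{KL}(Q_s\|P)\le\frac12\sum_j2^jT_j.\tag{16}$$

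Choose $s_{i,b}=\mathbf 1\{\widehat m_{i,b}<m_{i,b}\}$. The frequency $\widehat m$ of an event of probability $m\le1/2$ in at most $N$ trials satisfies

$$\mathbb E(m-\widehat m)_+\ge C^{-1}\min(m,\sqrt{m/N})$$

(Berend and Kontorovich, 2013). Condition on the size of group 0 and use (15). For $R$ large, the expected error is at least $U/C$, where

$$U=\sum_{j=0}^J\min\big(\mu_j,\sqrt{\kappa2^j\mu_j}\big).$$

**Comparison with $\mathcal E(T)$.** The term $j=0$ gives $U\ge\sqrt\kappa/4$. If $\kappa\ge1/4$, this suffices, because $\mathcal E(T)\le2$.

Otherwise, let $I$ be the largest index with $\mu_I>\kappa2^I$. Then $0\le I<J$, and

$$\kappa2^I\le U,\qquad T_{I+1}=4\sum_{l>I}\mu_l\le4U,\qquad\sum_{l\le I}\sqrt{\kappa2^l\mu_l}\le U+\sum_{l\le I}\kappa2^l\le3U .$$

For $j\le I$, we have $T_j\le T_{I+1}+4\sum_{l=j}^I\mu_l$. Taking square roots and summing geometric series gives

$$\sum_{j\le I}\sqrt{\kappa2^jT_j}\le C\sqrt{\kappa2^IT_{I+1}}+C\sum_{l\le I}\sqrt{\kappa2^l\mu_l}\le CU .$$

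Using the cutoff $I+1$ in (3), we conclude that $\mathcal E(T)\le CU$. ∎

### Proof of Corollary 3

**Upper bounds.** Integrating the tail in Corollary 2 reduces the claims to bounds on $\mathcal E(T(Q))$.

In the first two rows, $Qe^{\ell_Q}\le e^K$. Hence $T_j\le\min(1,e^{K-2^j})$. Letting $J\to\infty$ in (3) gives $\mathcal E\le C\sqrt{\kappa K}$.

In the third row, $\sum_j2^jT_j\le2Q(\ell_Q)_+\le4K$. Choose $2^J$ within a factor of two of $\sqrt{K/\kappa}$. Then $T_J\le C\sqrt{\kappa K}$. The terms with $2^j\le K$ contribute at most $C\sqrt{\kappa K}$ to (3). There are at most $C\log(e/\kappa K)$ other terms, and the Cauchy–Schwarz inequality bounds their contribution by $C\sqrt{\kappa K\log(e/\kappa K)}$.

**Lower bounds.** For the first two rows, apply Theorem 3 with $T_j=\mathbf 1\{2^j\le K/2\}$. This profile forces $dQ/dP\le e^K$, and it has $\mathcal E(T)\ge\sqrt{\kappa K}/C$.

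For the third row, put $j_0=\lceil\log_2K\rceil$ and $n=\lceil\frac14\log_2(2/\kappa K)\rceil$. Take

$$T_j=\frac{\min(1,K2^{-j})}{2n}\,\mathbf 1\{j<j_0+n\}.$$

Then $\sum_j2^jT_j\le3K/2$. By (16), the shifts constructed in the proof of Theorem 3 have relative entropy at most $K$.

If $J<j_0+n$ in (3), then $T_J\ge2^{-n}/(2n)\ge\sqrt{n\kappa K}/C$. If $J\ge j_0+n$, the sum contains $n$ terms equal to $\sqrt{K/2n}$. In both cases the expression in (3) is at least $\sqrt{n\kappa K}/C$, which is the claimed rate. ∎
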